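# THE LIMITS OF TOLLS AND INCENTIVES IN CONGESTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planner who uses tolls and incentives to remove inefficient pure Nash equilibria from a congestion game. The planner knows the whole game, has unlimited computing power, and may attach to each resource an arbitrary function of its load. For separable convex objectives, we determine exactly what such a planner can guarantee in the worst case over games with arbitrary action sets. The answer is the value obtained by replacing each optimal load with a Poisson random variable of the same mean. This guarantee was known to be attainable, and we prove, with no complexity assumption, that no tolls improve on it. The exact factor is the Bell number $B_{d+1}$ for polynomial costs of degree at most $d$ with nonnegative coefficients, and $1-1/e$ for covering problems. The limit persists when the planner may divide the $n$ players into $o(n)$ groups and charge each group differently, provided the charges at each resource derive from a potential. By contrast, in networks with a common destination and nonnegative, nondecreasing costs, tolls can make every pure equilibrium optimal.

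**Key words.** congestion games, tolls, utility design, cooperative control, price of anarchy

**AMS subject classifications.** 91A10, 91A14, 91A80, 90B20

## 1. Introduction.

A planner who manages a multiagent system through incentives wants the agents' own adjustments to end in a good collective outcome. Two things must go right. The first is convergence. Marden, Young, Arslan, and Shamma [12] showed that agents who observe only their own payoffs can learn to play a pure Nash equilibrium in any weakly acyclic game, and hence in any congestion game.

The second is the quality of that equilibrium. The same paper constructs tolls under which every minimizer of a separable objective is an equilibrium, and it cautions that suboptimal equilibria may survive. Its convergence theorems for these games do not say which equilibrium is played. A guarantee based on them must therefore cover every pure equilibrium.

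The issue arises whenever incentives are attached to shared resources. In road pricing, the charge on a segment depends on the traffic there. In sensor coverage, the reward for watching a region depends on how many sensors watch it. In both cases the designer can choose the rule at each resource but does not give orders to individual agents.

This paper asks how far such rules can go in eliminating bad equilibria. We give the planner every informational advantage. It knows all action sets and an optimal profile, and it may spend any amount of computation. It may use tolls or subsidies that are unbounded, nonmonotone in the load, and different on resources that look alike.

Much is known about what tolls can achieve. They can make the optimum the only equilibrium in single-commodity series-parallel networks with increasing costs [8]. For affine costs and general action sets, load-independent tolls guarantee a factor of 2, which is tight for mixed equilibria, and they cannot always achieve optimality [5]. For polynomial costs, Bilò and Vinci [4] obtained the Bell numbers using load-dependent tolls, with matching lower bounds under additional assumptions. The best tolls that use only a resource's own cost function are determined in [13]. The closest work to ours is that of Paccagnan and Gairing [14]. They attain a factor given by Poisson expectations for general convex social costs, and they prove that approximating the optimum more closely is NP-hard. See [9, 3] for related results on welfare maximization.

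Hardness of approximation does not restrict a planner who already has the optimum. Bounds for mixed equilibria do not settle the question either, since players can collide merely by randomizing, and the dynamics of [12] select pure equilibria. To our knowledge, the limit of unrestricted tolls for pure equilibria has remained open.

We show that this limit is exactly the Poisson factor. For any convex resource objective and any positive integer $x$, we construct a game in which every resource can be given load exactly $x$. Yet, whatever the tolls, some pure equilibrium is nearly as bad as having Poisson loads of mean $x$, or worse. The conclusion persists for potential-based charges that distinguish a small linear number of groups of players. The games we construct have general action sets and are not network routing games.

The difficulty is that a single game must defeat all tolls. If the incidence vectors of the actions are linearly independent, for example, then the planner can price each action separately and enforce any profile. Our construction gives each player one efficient action, a whole block of resources, and many inefficient actions made of small pieces of other blocks. The contrast between an exact cover and nearly independent pieces comes from Feige's partition systems [7], which also underlie [14]. The new ingredient is a family of pieces satisfying an exact integer identity. This identity prevents tolls from attracting a player to its own block without also attracting, or retaining, the pieces of other players.

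Section 2 sets out the model. Section 3 treats general congestion games: subsection 3.1 recalls the attainable guarantee, subsection 3.2 proves the matching limit, and subsection 3.3 derives the exact factors. Section 4 treats networks with a common destination. Section 5 gives examples, and section 6 discusses the scope of the results. An appendix collects the facts about convexity and Poisson variables that we use.

## 2. Background.

### 2.1. Congestion games.

A *congestion structure* consists of $n$ players, a finite set $R$ of resources, and for each player $i$ a nonempty collection $\mathcal A_i$ of nonempty subsets of $R$, called actions. The *load* $\sigma_r(a)$ is the number of players whose actions contain $r$ in the profile $a$.

The planner wishes to minimize a separable objective

$$\phi(a)=\sum_{r\in R}f_r(\sigma_r(a)).$$

Each $f_r:\mathbb N\to\mathbb R$, where $\mathbb N=\{0,1,2,\dots\}$, is assumed *convex*, meaning that $\Delta f_r(k):=f_r(k+1)-f_r(k)$ is nondecreasing. Total congestion corresponds to $f_r(k)=kc_r(k)$, where $c_r$ is the cost of resource $r$. Maximizing a concave welfare function corresponds to taking $f_r$ to be its negative.

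We write $\Pi_z$ for a Poisson random variable with mean $z\ge0$, and

$$\hat f(z):=E\,f(\Pi_z).$$

A convex $f$ is bounded below by an affine function, so $\hat f(z)$ is well defined in $(-\infty,+\infty]$.

### 2.2. Tolls and incentives.

An *anonymous scheme* assigns to each resource a function $F_r:\{1,2,\dots\}\to\mathbb R$, and gives player $i$ the utility

$$U_i(a)=-\sum_{r\in a_i}F_r(\sigma_r(a)).$$

When the resources have costs, the toll is $t_r=F_r-c_r$. We impose no restriction on $F_r$ or on how it depends on the game. A profile is a *pure Nash equilibrium* if no player can strictly increase its utility by changing only its own action.

### 2.3. Group-dependent schemes.

We also allow the planner to discriminate. In an *$m$-group scheme*, the planner partitions the players into $m$ groups and chooses a function $\Phi_r:\mathbb N^m\to\mathbb R$ for each resource. Let $\boldsymbol\sigma_r(a)\in\mathbb N^m$ list the numbers of users of $r$ from each group. A user from group $g$ pays

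$$\Phi_r(\boldsymbol\sigma_r(a))-\Phi_r(\boldsymbol\sigma_r(a)-\mathbf e_g)$$

for $r$, where $\mathbf e_g$ is the $g$th unit vector. Utility is the negative of total payment. When one player changes its action, its total payment changes by exactly the change in

$$\Phi(a):=\sum_{r\in R}\Phi_r(\boldsymbol\sigma_r(a)).$$

Thus the pure equilibria are the profiles at which no unilateral change lowers $\Phi$. In particular, pure equilibria exist and the game is weakly acyclic.

The one-group schemes are precisely the anonymous schemes, with $\Phi_r(k)=\sum_{j\le k}F_r(j)$ being Rosenthal's potential [15]. At the other extreme, $n$ groups suffice to enforce any profile $a^*$. The planner charges player $i$ the amount $-1$ for each resource in $a_i^*$ and $+1$ for every other resource, which makes $a_i^*$ strictly dominant.

## 3. Tolls and incentives in general congestion games.

### 3.1. What a planner can guarantee.

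The following guarantee is essentially that of [4, 14]. We include a short proof for completeness, using the generator form of Stein's equation for the Poisson distribution [2].

**Proposition 3.1.** *Suppose each $f_r$ is convex and $\hat f_r(z)<\infty$ for all $z$. For any profile $a^*$, there is an anonymous scheme under which every pure Nash equilibrium $a$ satisfies*

$$\phi(a)\le\sum_{r\in R}\hat f_r(\sigma_r(a^*)).$$

*If $f_r(k)=kc_r(k)$, then the tolls of this scheme are nonnegative.*

*Proof.* Put $x_r=\sigma_r(a^*)$. For $y\in[0,1]$, let $Z_r(k,y)$ be the sum of a $\mathrm{Binomial}(k,y)$ variable and an independent $\Pi_{x_r(1-y)}$. Define

$$F_r(k)=\int_0^1E\,\Delta f_r(Z_r(k-1,y))\,dy .$$

Convexity makes $F_r$ nondecreasing. The derivative of $Ef_r(Z_r(k,y))$ with respect to $y$ is

$$k\,E\,\Delta f_r(Z_r(k-1,y))-x_r\,E\,\Delta f_r(Z_r(k,y)),$$

where the first term is absent when $k=0$. Integrating gives

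$$f_r(k)-\hat f_r(x_r)=kF_r(k)-x_rF_r(k+1).\tag{3.1}$$

At an equilibrium $a$, player $i$ does not gain by switching to $a_i^*$. Hence

$$\sum_{r\in a_i}F_r(\sigma_r(a))\le\sum_{r\in a_i^*}F_r(\sigma_r(a)+1).$$

Summing over players and applying (3.1) proves the bound.

Finally, $F_r(k)$ is nondecreasing in $x_r$. When $x_r=0$, equation (3.1) shows that it equals $(f_r(k)-f_r(0))/k$. For $f_r(k)=kc_r(k)$, this gives $F_r\ge c_r$. □

### 3.2. What no planner can improve.

The next theorem is the main result.

**Theorem 3.2.** *Let $f:\mathbb N\to\mathbb R$ be convex, let $x\ge1$ be an integer, and let $v<\hat f(x)$ be a real number. There exist $\gamma>0$ and congestion structures with arbitrarily large numbers $n\ge1/\gamma$ of players such that:*

(a) *some profile has load exactly $x$ on every resource;*

(b) *under every scheme with at most $\gamma n$ groups, and in particular under every anonymous scheme, some pure Nash equilibrium $a$ satisfies*

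$$\frac1{|R|}\sum_{r\in R}f(\sigma_r(a))>v .$$

We prove the theorem through four claims. The first constructs the pieces, and the other three locate the equilibrium. Throughout, fix an integer $M\ge1$ and a number $\eta\in(0,1)$, to be chosen at the end. Write $h_j(k)=\max\{j-k,0\}$.

#### 3.2.1. A family of pieces.

**Claim 3.1.** *There are integers $s>q\ge2$, a finite set $\Omega$, and a family $\mathcal S$ of nonempty subsets of $\Omega$, called pieces, with the following properties.*

(a) *For each piece $S$ there are pieces $S^1,\dots,S^s$, not necessarily distinct, such that*

$$\sum_{e=1}^s\mathbf 1_{S^e}=\mathbf 1_\Omega+(s-q)\mathbf 1_S.\tag{3.2}$$

(b) *There is a probability distribution $\pi$ on $\mathcal S$ with $\sum_S\pi(S)\mathbf 1_S=\frac1q\mathbf 1_\Omega$.*

(c) *Every piece satisfies $(1-\eta)|\Omega|\le q|S|\le(1+\eta)|\Omega|$.*

(d) *For every list of $u\ge0$ pieces $S_1,\dots,S_u$, with repetitions allowed, and every $1\le j\le M$,*

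$$\frac1{|\Omega|}\sum_{\xi\in\Omega}h_j\Big(\sum_{\ell=1}^u\mathbf 1_{S_\ell}(\xi)\Big)\ge\hat h_j(u/q)-\eta .$$

Property (a) says that, in the presence of enough copies of any one piece, the whole set can be exchanged for $q$ additional pieces without changing any load. Property (d) says that pieces alone can never be arranged much more evenly than at random.

*Proof.* Choose an integer $C\ge1$ with $\hat h_M(C)\le\eta$. Then choose integers $q,\bar u,s,D$, in this order, so that

$$q\ge\frac{3MC}{\eta},\qquad \bar u=Cq,\qquad s\ge\frac{6M\bar uq}{\eta},\qquad \beta:=\Big(1-\frac qs\Big)^D\le\frac{\eta}{3M\bar u}.$$

By the theorem of Erdős and Sachs [6], finite regular graphs of any degree at least 2 and arbitrarily large girth exist. Take a $2s$-regular graph with no cycle of length at most $\bar uD$. Orient its edges along Euler circuits, so that every vertex has $s$ outgoing edges. Every directed walk with $D$ edges is then a path with distinct vertices.

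A *labeling* declares, at every vertex, one outgoing edge *positive*, $q-1$ outgoing edges *negative*, and the other $s-q$ *blank*. Positive and negative edges are called *marked*. Let $\Omega$ be the set of all labelings. Under the uniform distribution on $\Omega$, the choices at different vertices are independent.

Call $S\subseteq\Omega$ a piece if there is a directed path $p$ with $D$ edges having the following property: for every labeling $\xi$ that marks at least one edge of $p$,

$$\xi\in S\iff\text{the last marked edge of $p$ is positive under $\xi$.}$$

Membership is unrestricted for labelings that leave all of $p$ blank. For each piece, fix one such path.

*Proof of* (a). Let $S$ have path $p$. For each of the $s$ edges $e$ leaving the final vertex of $p$, put

$$S^e=\{\xi: e\text{ is positive}\}\cup\{\xi\in S: e\text{ is blank}\}.$$

Append $e$ to $p$ and delete the first edge. If the new path has a marked edge, then its last marked edge is either $e$ or the last marked edge of $p$. In both cases the sign of that edge determines membership in $S^e$ as required, so $S^e$ is a piece. Under any labeling, one of the $s$ edges is positive and $s-q$ are blank. This gives (3.2).

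*Proof of* (b). Consider the Markov chain on $\mathcal S$ that moves from $S$ to $S^e$ with $e$ uniform, and let $\pi$ be a stationary distribution. By (3.2), the function $\mu=\sum_S\pi(S)\mathbf 1_S$ satisfies $s\mu=\mathbf 1_\Omega+(s-q)\mu$. Hence $q\mu=\mathbf 1_\Omega$.

*Proof of* (c). The labels along a path are independent. The path is entirely blank with probability $\beta$. Otherwise its last marked edge is positive with conditional probability $1/q$. Therefore

$$\frac{1-\beta}{q}\le\frac{|S|}{|\Omega|}\le\frac{1-\beta}{q}+\beta .$$

Since $\beta\le\eta/q$, this proves (c) and shows that pieces are nonempty.

*Proof of* (d). The case $u=0$ is immediate. If $u>\bar u$, then $\hat h_j(u/q)\le\hat h_M(C)\le\eta$, and there is nothing to prove. Suppose $1\le u\le\bar u$.

The union of the $u$ paths has at most $\bar uD$ edges, so it is a forest when directions are ignored. Let $\deg(w)$ be the outdegree of $w$ in this union. A forest has fewer edges than vertices, and only the final vertex of a path can have outdegree zero. Thus

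$$\sum_{w:\deg(w)\ge2}(\deg(w)-1)\le|\{w:\deg(w)=0\}|\le u .$$

Call an edge of the union *shared* if its tail has outdegree at least 2 in the union. The inequality shows that at most $2u$ edges are shared.

Compare a uniform labeling with the *independent model*, in which the edges of the union are independently positive, negative, or blank with probabilities $1/s$, $(q-1)/s$, and $1-q/s$. In both models the unshared edges have the same joint law and are independent of the shared edges. In both models all shared edges are blank with probability at least $1-2uq/s$. The two models can therefore be coupled to agree on the union with at least this probability.

In the independent model, give each path the value 1 if its last marked edge is positive and 0 if that edge is negative. Give each entirely blank path a fresh $\mathrm{Bernoulli}(1/q)$ value. Let $Y$ be the sum of the $u$ values. Under the coupling,

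$$\Pr\Big[Y\ne\sum_\ell\mathbf 1_{S_\ell}(\xi)\Big]\le\frac{2uq}{s}+u\beta\le\frac{2\eta}{3M}.$$

Conditional on which edges are marked, $Y$ has the form $\sum_\ell k_\ell\zeta_\ell$. Here the $\zeta_\ell$ are independent $\mathrm{Bernoulli}(1/q)$ variables, and the $k_\ell$ are positive integers summing to $u$. By (A.2) in the appendix, $Eh_j(Y)\ge Eh_j(\mathrm{Binomial}(u,1/q))$. By (A.3), this binomial distribution is within total variation distance $u/q^2\le\eta/(3M)$ of the law of $\Pi_{u/q}$. Since $0\le h_j\le M$, the errors add up to at most $\eta$. □

#### 3.2.2. The congestion structure.

Fix an integer $K$ and constants $n_*,\gamma$ with

$$K\ge\max\Big\{(s-q)|\mathcal S|,\ \frac{2xq}{\eta}\Big\},\qquad n_*=2(K+x+q),\qquad\gamma=\frac{\eta}{2n_*}.$$

Take any integer $N\ge\max\{q+1,1/\gamma\}$. The resource set consists of $N$ disjoint copies of $\Omega$, called *blocks*. Each block has $x$ players, called its *owners*, so that $n=xN$. A player has two kinds of actions.

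- **Home action:** use every resource in one's own block.
- **Away actions:** choose $q$ distinct blocks other than one's own, and use one piece in each of them.

If every player is at home, every load is $x$. This establishes part (a) of the theorem.

Now fix any scheme with at most $\gamma n$ groups, and let $\Phi$ be its potential. Call a group *large* if it has at least $n_*$ members, and *small* otherwise. Given a profile, let $u_{g,b}$ be the number of members of group $g$ who hold a piece in block $b$.

Call a profile *admissible* if the following holds: whenever a member of a large group $g$ is at home in block $b$, we have $u_{g,b}\ge K$. Any profile in which all players are away is admissible.

Call a player *free for $(g,b)$* if it belongs to $g$, is away, does not own $b$, and holds no piece in $b$.

**Claim 3.2.** *In an admissible profile, at most $\eta n$ players are at home. Moreover, if $g$ is large and $u_{g,b}\le K$, then at least $q$ players are free for $(g,b)$.*

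*Proof.* Let a large group $g$ have $\nu_g$ away players. They hold $q\nu_g$ pieces, so at most $q\nu_g/K$ blocks satisfy $u_{g,b}\ge K$. Each block has $x$ owners. Hence at most $xq\nu_g/K\le\eta\nu_g/2$ members of $g$ are at home. The small groups together contain at most $\gamma n\,n_*=\eta n/2$ players. Adding these bounds proves the first statement.

The same count shows that at least half of each large group is away, so $\nu_g\ge K+x+q$. At most $x$ of these players own $b$, and at most $K$ hold a piece in it. □

#### 3.2.3. An equilibrium for the given scheme.

Among the admissible profiles that minimize $\Phi$, choose one with the fewest players at home, and call it $\bar a$. We first show that $\bar a$ satisfies the admissibility constraints with room to spare.

**Claim 3.3.** *If a member of a large group $g$ is at home in block $b$ under $\bar a$, then $u_{g,b}\ge K+1$.*

*Proof.* Suppose player $i$ is such a member and $u_{g,b}=K$. Since $K\ge(s-q)|\mathcal S|$, some piece $S$ is held in block $b$ by at least $s-q$ members of $g$. Select $s-q$ of these holders. By Claim 3.2, we may also select $q$ players who are free for $(g,b)$. Modify $\bar a$ as follows.

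1. The selected holders replace their copies of $S$ by $S^1,\dots,S^{s-q}$.
2. Player $i$ leaves its home action.
3. One at a time, each selected free player hands one of its pieces to $i$. In its place, that player takes one of $S^{s-q+1},\dots,S^s$ in block $b$, with each of these used once.

Step 3 can be carried out so that $i$ obtains a valid away action. A free player holds pieces in $q$ distinct blocks, none of which is $b$. When its turn comes, $i$ holds fewer than $q$ pieces, so one of these blocks is still unused by $i$.

Outside block $b$, pieces have only changed hands within group $g$. Inside block $b$, the load of group $g$ changes by

$$\sum_{e=1}^s\mathbf 1_{S^e}-\mathbf 1_\Omega-(s-q)\mathbf 1_S=0 .$$

Thus $\Phi$ is unchanged. No piece count has decreased and no player has moved home, so the new profile is admissible. It has one fewer player at home, contradicting the choice of $\bar a$. □

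**Claim 3.4.** *The profile $\bar a$ is a pure Nash equilibrium.*

*Proof.* A deviation that leads to an admissible profile cannot lower $\Phi$, and so is not profitable. Deviations by members of small groups always preserve admissibility.

Now let $i$ belong to a large group $g$ and own block $b$. A deviation by $i$ lowers each piece count by at most one. By Claim 3.3, it therefore preserves admissibility if the new action is an away action. The same holds if the new action is the home action and $u_{g,b}\ge K$, since this count is unaffected.

It remains to consider an away player $i$ who moves home when $u_{g,b}<K$. Evaluate all loads at $\bar a$. For $S\subseteq\Omega$, regarded as a subset of block $b$, define its entry price

$$P(S)=\sum_{r\in S}\big[\Phi_r(\boldsymbol\sigma_r+\mathbf e_g)-\Phi_r(\boldsymbol\sigma_r)\big].$$

For each piece $T$ currently held by $i$, define its current price

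$$Q(T)=\sum_{r\in T}\big[\Phi_r(\boldsymbol\sigma_r)-\Phi_r(\boldsymbol\sigma_r-\mathbf e_g)\big].$$

Player $i$ pays $\sum_TQ(T)$ now and would pay $P(\Omega)$ at home.

By Claim 3.2, some player $i'$ is free for $(g,b)$. Fix a piece $T$ of player $i$ and any $S\in\mathcal S$, and form a comparison profile as follows. Player $i$ drops $T$ and receives from $i'$ a piece lying outside the $q-1$ blocks that $i$ still uses. Such a piece exists because $i'$ uses $q$ distinct blocks, and it does not lie in $b$. Player $i'$ takes $S$ in block $b$ in place of the piece it handed over.

Both players have valid away actions. The only net changes in the group loads are the removal of $T$ from its block and the addition of $S$ to block $b$. The comparison profile is admissible by Claim 3.3, and its potential is $\Phi(\bar a)+P(S)-Q(T)$. By minimality,

$$P(S)\ge Q(T)\qquad\text{for every }S\in\mathcal S .$$

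Averaging over the distribution $\pi$ of Claim 3.1(b) gives $P(\Omega)/q\ge Q(T)$. Summing over the $q$ pieces of player $i$ gives $P(\Omega)\ge\sum_TQ(T)$. Hence moving home is not profitable. □

*Proof of Theorem* 3.2. By (A.4), we can choose $M$ and a function

$$f_M(k)=\lambda_0+\lambda_1k+\sum_{j=1}^M\omega_jh_j(k),\qquad\omega_j\ge0,$$

such that $f_M\le f$ and $\hat f_M(x)>v$. Choose $\eta\in(0,1)$ so that

$$\eta\Big(|\lambda_1|x+(1+Mx)\sum_{j=1}^M\omega_j\Big)<\hat f_M(x)-v.\tag{3.3}$$

Use the structure constructed above for these values of $M$ and $\eta$. Given a scheme, let $\bar a$ be the equilibrium of Claim 3.4.

By Claim 3.1(c), every action has between $(1-\eta)|\Omega|$ and $(1+\eta)|\Omega|$ resources. Since $n=xN$ and $|R|=N|\Omega|$,

$$\Big|\frac1{|R|}\sum_r\sigma_r(\bar a)-x\Big|\le\eta x.\tag{3.4}$$

Let $u_b$ be the total number of pieces in block $b$, and fix $j\le M$. If no owner of $b$ is at home, Claim 3.1(d) shows that the average of $h_j(\sigma_r(\bar a))$ over $b$ is at least $\hat h_j(u_b/q)-\eta$. By Claim 3.2, there are at most $\eta xN$ other blocks. In each of them the average is nonnegative, and hence at least $\hat h_j(u_b/q)-M$.

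Moreover, $\sum_bu_b\le qxN$, and $\hat h_j$ is convex and nonincreasing by (A.1). Jensen's inequality gives

$$\frac1{|R|}\sum_rh_j(\sigma_r(\bar a))\ge\frac1N\sum_b\hat h_j(u_b/q)-(1+Mx)\eta\ge\hat h_j(x)-(1+Mx)\eta.\tag{3.5}$$

Combining (3.3), (3.4), and (3.5), the average of $f_M(\sigma_r(\bar a))$ over all resources exceeds $v$. Since $f\ge f_M$, this proves part (b). The constant $\gamma$ does not depend on $N$, which can be arbitrarily large. □

#### 3.2.4. Comment on ties and size.

The theorem does not depend on players being indifferent. The change in $\Phi$ caused by a unilateral deviation is a nonzero linear function of the values $\Phi_r(\cdot)$. For any given partition into groups, all pure equilibria are therefore strict outside a finite union of hyperplanes of schemes.

For fixed $f,x,v$, the constructed games have $O(n)$ resources, actions of bounded size, and polynomially many actions per player. The constants involved are very large.

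### 3.3. Exact efficiency guarantees.

We now combine the two bounds. Below, an assertion *for $o(n)$ groups* means that it holds for schemes with at most $m(n)$ groups, for any prescribed function with $m(n)\ge1$ and $m(n)/n\to0$.

Let $\mathcal C$ be a nonempty class of positive cost functions such that $kc(k)$, taken to be zero at $k=0$, is convex for each $c\in\mathcal C$. Define

$$\rho(\mathcal C)=\sup_{c\in\mathcal C}\ \sup_{x\in\{1,2,\dots\}}\frac{E[\Pi_x\,c(\Pi_x)]}{x\,c(x)} .$$

**Theorem 3.3.** *Consider total congestion in games with costs in $\mathcal C$.*

(a) *If $\rho(\mathcal C)<\infty$, every such game has nonnegative anonymous tolls under which all pure Nash equilibria have total congestion at most $\rho(\mathcal C)$ times the minimum.*

(b) *For every $0<\rho'<\rho(\mathcal C)$, there is such a game, with identical resources, in which every anonymous scheme leaves a pure Nash equilibrium whose total congestion exceeds $\rho'$ times the minimum. The same holds for $o(n)$ groups.*

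*For nonzero polynomials of degree at most $d$ with nonnegative coefficients, $\rho(\mathcal C)$ is the Bell number $B_{d+1}$.*

*Proof.* For (a), apply Proposition 3.1 with $a^*$ optimal. Finiteness of $\hat f_r$ at all integers implies its finite value everywhere, since $e^z\hat f_r(z)$ is a power series with nonnegative coefficients.

For (b), choose $c$ and $x$ whose ratio exceeds $\rho'$. Apply Theorem 3.2 to $f(k)=kc(k)$ and $v=\rho'xc(x)$, taking $n$ large enough that $m(n)\le\gamma n$. The minimum total congestion is at most $|R|xc(x)$.

For the last statement, $E\Pi_x^j$ is a polynomial in $x$ of degree $j$ whose coefficients are nonnegative and sum to $B_j$. Thus $E\Pi_x^j\le B_jx^j\le B_{d+1}x^j$ for $x\ge1$ and $j\le d+1$. The ratio $B_{d+1}$ is attained by $c(k)=k^d$ and $x=1$. □

Next let $w:\mathbb N\to\mathbb R$ be concave and nondecreasing, with $w(0)=0<w(1)$. Consider maximizing the welfare $\sum_rv_rw(\sigma_r(a))$, where $v_r>0$. Define

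$$\alpha(w)=\inf_{x\in\{1,2,\dots\}}\frac{\hat w(x)}{w(x)},$$

which is the Poisson concavity ratio of [3].

**Theorem 3.4.** *Every such problem has an anonymous scheme under which all pure Nash equilibria achieve at least $\alpha(w)$ times the maximum welfare. For every $\alpha'>\alpha(w)$, there is such a problem in which every anonymous scheme leaves a pure Nash equilibrium achieving less than $\alpha'$ times the maximum. The same holds for $o(n)$ groups.*

*Proof.* Apply Proposition 3.1 to $f_r=-v_rw$ and an optimal profile. For the converse, choose $x$ with $\hat w(x)<\alpha'w(x)$, set every $v_r=1$, and apply Theorem 3.2 to $f=-w$ and $v=-\alpha'w(x)$. The maximum welfare is at least $|R|w(x)$. □

## 4. Routing to a common destination.

Additional structure can remove the limit altogether. Consider a finite directed network in which the resources are edges. Each driver chooses a simple path from its own origin to a destination shared by all drivers. The following elementary construction uses load-dependent tolls, and so does not need the series-parallel assumption made for the load-independent tolls of [8].

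**Theorem 4.1.** *In any such network with nonnegative, nondecreasing costs, there are nonnegative anonymous tolls under which every pure Nash equilibrium minimizes total congestion. No toll is paid at any of these equilibria.*

*Proof.* Among the optimal profiles, choose one with the smallest sum of loads. Let $x_r$ denote its loads, and call the edges with $x_r>0$ the *support*. The support has no directed cycle. Otherwise we could subtract one unit along the cycle and decompose the remaining flow into drivers' paths, discarding any further cycles. This would lower the sum of loads without raising the congestion.

Number the vertices $1,\dots,V$ so that support edges go from lower to higher numbers, and let $L=1+\sum_rc_r(n)$. Charge $2^VL$ on every edge outside the support. On a support edge $r$ leaving vertex $j$, charge $2^{V-j}L$ when the load exceeds $x_r$, and nothing otherwise.

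A path within the support costs less than $L+\sum_{j=1}^V2^{V-j}L=2^VL$, including tolls. Every driver has such a path, so an equilibrium uses only support edges.

Suppose the loads of an equilibrium differ from $(x_r)$. Let $j$ be the first vertex with an outgoing edge on which they differ. The incoming loads at $j$ are correct, so flow conservation gives outgoing edges $r,r'$ with $\sigma_r>x_r$ and $\sigma_{r'}<x_{r'}$. A driver on $r$ pays at least $2^{V-j}L$ from vertex $j$ onward. It could instead take $r'$, without a toll, and continue to the destination within the support. This costs less than

$$L+\sum_{j'>j}2^{V-j'}L=2^{V-j}L ,$$

a contradiction. Hence every equilibrium has the loads $(x_r)$. □

Reversing the edges gives the same result for a common origin. Under these tolls, the simple and sample experimentation dynamics of [12], with parameters chosen as in that paper, play an optimal profile with arbitrarily high probability at all sufficiently late times.

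## 5. Illustrative examples.

For polynomial costs with nonnegative coefficients, the table compares worst-case ratios of equilibrium congestion to optimal congestion. The first two rows are quoted from [1] and [13]. The last row is exact by Theorem 3.3.

| Degree | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| No tolls | 2.5 | 9.58 | 41.54 | 267.6 |
| Best tolls using only the resource's cost function | 2.012 | 5.101 | 15.551 | 55.452 |
| Best anonymous tolls of any kind | 2 | 5 | 15 | 52 |

For these degrees, complete knowledge of the game and unlimited computation improve the worst-case ratio of local tolls by less than 7%.

For the cost $c(k)=2^k$, the ratio defining $\rho$ equals $2(e/2)^x$, which is unbounded in $x$. No choice of anonymous tolls provides a finite guarantee across all games with this cost.

For covering problems, $w(k)=\min\{k,1\}$ and $\alpha(w)=1-1/e$. Gairing's reward rule [9] attains this fraction without any knowledge of the agents' action sets. Theorem 3.4 shows that this rule is optimal in the worst case even among anonymous schemes designed separately for each instance, with its solution in hand.

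## 6. Concluding remarks.

We have determined the worst-case efficiency that resource-based incentives can guarantee at all pure equilibria, for convex congestion costs and concave welfare functions. The suboptimal equilibria left by the tolls of [12] cannot in general be removed by better information or more computation. Within the schemes of section 2.3, improving on the Poisson limit requires a number of groups that is linear in the number of players.

The results concern fixed incentives and the worst pure equilibrium. They do not limit learning rules that select among equilibria. For example, payoff-based log-linear learning [11] favors optimizers of the potential in the long run. Our lower bound also leaves open the exact factor for networks with many origins and destinations, and for games in which all players have the same action set.

A further question returns to weak acyclicity. Group-dependent charges that do not derive from a potential can still produce a weakly acyclic game, to which the dynamics of [12] apply. It would be interesting to know whether such charges can pass the Poisson limit with a bounded number of groups.

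## Appendix. Background on convexity and Poisson variables.

If $\hat f$ is finite everywhere, termwise differentiation of its power series gives

$$\hat f'(z)=E\,\Delta f(\Pi_z),\qquad \hat f''(z)=E\,\Delta^2f(\Pi_z).\tag{A.1}$$

In particular, each $\hat h_j$ is convex and nonincreasing. It also tends to zero as $z\to\infty$.

Let $h:\mathbb R\to\mathbb R$ be convex, let the $\zeta_\ell$ be independent $\mathrm{Bernoulli}(p)$ variables, and let the $k_\ell$ be positive integers with sum $u$. Then

$$E\,h\Big(\sum_\ell k_\ell\zeta_\ell\Big)\ge E\,h(\mathrm{Binomial}(u,p)).\tag{A.2}$$

Indeed, a sum $\zeta'_1+\dots+\zeta'_k$ of independent copies is the average of $k\zeta'_1,\dots,k\zeta'_k$. By Jensen's inequality, replacing a term $k\zeta$ with such a sum cannot increase the expectation. Doing this for each term proves (A.2).

Le Cam's inequality [10] states that

$$d_{\mathrm{TV}}\big(\mathrm{Binomial}(u,p),\Pi_{up}\big)\le up^2.\tag{A.3}$$

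Finally, let $f:\mathbb N\to\mathbb R$ be convex. Let $f_M$ agree with $f$ on $\{0,\dots,M+1\}$ and be affine from $M$ onward. Comparing second differences gives, for suitable constants $\lambda_0,\lambda_1$,

$$f_M(k)=\lambda_0+\lambda_1k+\sum_{j=1}^M\omega_jh_j(k),\qquad\omega_j=f(j+1)-2f(j)+f(j-1)\ge0.\tag{A.4}$$

The functions $f_M$ increase to $f$ and have a common affine lower bound. By monotone convergence, $\hat f_M(x)$ increases to $\hat f(x)$.
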